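\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbf T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An Exact Robust Convergence Test for Noncausal Zero-Phase Iterative Learning Control over Long Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-phase Iterative Learning Control (ILC) law of Krishnamoorthy and Tsao is analyzed under model uncertainty. With a perfect model, the spectral radius of its transition matrix is known to approach the $H_\infty$ norm of a filter as the trial length grows. We extend this theorem to stable single-input single-output plants with a causal, time-invariant multiplicative error in a rationally weighted $H_\infty$ ball. The zero-phase filters have finite impulse response and the input is suitably zero-padded. It is shown that the worst-case spectral radius has a limit, and that scaled all-pass errors of order at most three determine it. A necessary and sufficient condition for the limit to be less than one is given in terms of a family of $4\times4$ matrices that does not depend on the trial length. The limit can be strictly smaller than the usual robust $H_\infty$ bound, and a group delay inequality characterizes the case of equality. For a perfect model we also obtain a converse at finite trial lengths, whose constant is best possible when the filter order divides the number of learned samples.
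\end{abstract}

\section*{Nomenclature}
\noindent
Transfer functions are written in the delay variable $w=z^{-1}$, so stable causal filters are analytic in the open unit disc $\D$. Bold symbols denote lifted matrices and vectors. If $F=\sum_k f_kw^k$ near $w=0$, then $\T_n(F)$ is the $n\times n$ Toeplitz matrix $[f_{i-l}]$. We write $\rho$ for spectral radius and $\|F\|_\infty$ for the supremum norm on $|w|=1$. Zeros are counted with multiplicity.

The set $\cS$ consists of all analytic functions on $\D$ with real coefficients and modulus at most one. It is convex, and compact under locally uniform convergence. Its subset $\cP_k$ consists of the functions $\kappa\Theta$, where $0\le\kappa\le1$ and $\Theta$ is a real stable all-pass filter (Blaschke product) of order at most $k$.

\section{Introduction}
\noindent
ILC corrects the input of a repeated task using the error recorded in the preceding trial \cite{Ari}. Convergence is decided by the eigenvalues of a large matrix, whereas learning filters are usually designed from frequency responses. For causal laws the two criteria can be far apart \cite{Long,Nor}. Krishnamoorthy and Tsao \cite{KT} found a noncausal law for which they agree. Its transition matrix is symmetric and Toeplitz, so the $H_\infty$ condition is sufficient at every trial length and becomes necessary in the limit. This argument needs a perfect model. Their simulations include model mismatch, but their theorem does not cover it.

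Much of the work on uncertain plants bounds a norm of the transition matrix. Owens, H\"at\"onen and Daley \cite{Owens} give sufficient frequency domain conditions for robust monotonic convergence of a noncausal gradient law. Van de Wijdeven, Donkers and Bosgra \cite{Wij} apply structured singular value analysis on a finite interval. Su \cite{Su} gives necessary and sufficient sum-of-squares conditions for monotonic convergence when finitely many parameters are uncertain. To our knowledge, no exact long-trial condition is available for convergence itself when a noncausal law acts on an $H_\infty$ ball of causal plants. There are two obstacles:
\begin{enumerate}
\item Model error destroys symmetry. The limiting spectrum is then known for a fixed banded or rational symbol \cite{SS,Day}, but it can change discontinuously under small perturbations of the symbol \cite{BG}.
\item The ball is infinite dimensional, and its worst member may change with the trial length.
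\end{enumerate}

We overcome both for the law of \cite{KT}, with finite impulse response (FIR) filters and one scalar, causal, time-invariant error. The main observation is that the limiting worst case is governed by at most two zeros of a characteristic function. As long as the zeros of that function split into an inner and an outer group for every plant, any error that interpolates a given one at two zeros keeps each of them in its group. Nevanlinna--Pick interpolation then reduces the ball to all-pass filters of order at most three, whatever the orders of the plant and the filters.

Section~\ref{sec:setup} describes the plant and the learning law. Section~\ref{sec:stab} gives the exact test, compares it with the $H_\infty$ condition, and sharpens the perfect-model theorem at finite length. Section~\ref{sec:mon} discusses transients and Section~\ref{sec:ex} works out three examples. The theorems are proved in the appendices.

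\section{Problem Setup}
\label{sec:setup}
\subsection{Uncertain Plant}
\noindent
Let the single-input single-output plant be
\begin{equation}
w^dG^+(w)G^-(w)\,[1+W(w)\Delta(w)],\qquad \Delta\in\cS .
\label{eq:plant}
\end{equation}
Here $d$ is the delay, $G^+$ and its inverse are stable and causal, and $G^-$ is a polynomial of degree $\nu$. The weight $W$ is rational and has no poles in $|w|\le1$. All coefficients are real. The error $\Delta$ and the initial state are the same in every trial. After shifting the output by $d$ samples and dropping the free response, we have
\[
\mathbf y_k=\mathbf G^-(\mathbf I+\mathbf W\mathbf\Delta)\mathbf G^+\mathbf u_k,
\]
where all factors are lower triangular Toeplitz matrices.

\subsection{Zero-Phase ILC Algorithm}
\noindent
Let $Q_u$ and $Q_e$ be real FIR filters with $Q(w)=Q(1/w)$, whose highest powers of $w$ are $q_u$ and $q_e$. The learned vector $\bar{\mathbf u}_k$ has $n$ entries and is padded by
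\[
\mathbf N=\begin{bmatrix}\mathbf 0_{n,\nu}&\mathbf I_{n,n}&\mathbf 0_{n,\nu+q_e}\end{bmatrix}^T .
\]
For a reference $\mathbf r$ and a real gain $\alpha$, the law is
\begin{align}
\mathbf u_k&=(\mathbf G^+)^{-1}\mathbf N\bar{\mathbf u}_k,\nonumber\\
\bar{\mathbf u}_{k+1}&=\mathbf Q_u\bar{\mathbf u}_k+\alpha\mathbf N^T(\mathbf G^-)^T\mathbf Q_e(\mathbf r-\mathbf y_k).
\label{eq:law}
\end{align}
This is the law of \cite{KT} with $q_e$ additional trailing zeros. They leave the transition matrix unchanged when $\Delta=0$. Define
\begin{gather*}
C(w)=\alpha Q_e(w)G^-(1/w)G^-(w),\\
A=Q_u-C,\qquad B=-CW,\qquad F_\Delta=A+B\Delta,
\end{gather*}
and $p=\max(1,q_u,q_e+\nu)$. Then $A$ and $C$ are real on the unit circle, and $w^pA$ and $w^pB$ are analytic on the closed disc. We assume $B\not\equiv0$, since otherwise the model error has no effect. These assumptions hold throughout the paper.

\section{Stability Analysis}
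\label{sec:stab}
\subsection{Toeplitz Structure under Model Error}
\noindent
The transition matrix of (\ref{eq:law}) is
\[
\mathbf Q_u-\alpha(\mathbf Q_e\mathbf G^-\mathbf N)^T\mathbf G^-(\mathbf I+\mathbf W\mathbf\Delta)\mathbf N=\T_n(F_\Delta).
\]
To verify this, note that each entry of the product is an inner product, over the trial, of shifted impulse responses of $Q_eG^-$ and $G^-(1+W\Delta)$. The first response vanishes after the trial ends, because of the padding. The second vanishes before it begins. Hence the sum may be taken over all times, which gives the stated Toeplitz entries.

The iterates converge to a limit independent of $\bar{\mathbf u}_0$, for every plant (\ref{eq:plant}), if and only if
\[
\gamma_n:=\max_{\Delta\in\cS}\rho\big(\T_n(F_\Delta)\big)<1 .
\]
We recall that $\|\T_n(F)\|_2\le\|F\|_\infty$, and that $\mathrm{diag}(r^i)$ is a similarity between $\T_n(F(w))$ and $\T_n(F(rw))$. These standard facts give, for $0<r\le1$,
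\begin{equation}
\gamma_n\le\sup_{\Delta\in\cS,\,|w|=r}|F_\Delta(w)|\le\mu(r):=\max_{|w|=r}\big(|A|+|B|\big).
\label{eq:mu}
\end{equation}
The robust $H_\infty$ condition is $\mu(1)<1$, and $\mu(r)<1$ is its exponentially weighted version. Section~\ref{sec:ex} shows that neither is exact in general.

\subsection{Worst-Case Convergence Rate}
\noindent
For $\lambda\in\mathbb C$ put $U=w^p(\lambda-A)$, $V=w^pB$ and
\[
H_{\Delta,\lambda}=w^p(\lambda-F_\Delta)=U-V\Delta .
\]
Call $(\Delta,\lambda)$ \emph{separated} if, for some $r\in(0,1)$, this function has exactly $p$ zeros in $|w|<r$ and none on $|w|=r$. Those $p$ zeros are then \emph{inner}, and any other zeros in $\D$ are \emph{outer}. Let
\[
\Sigma=\{\lambda:\ (\Delta,\lambda)\text{ is not separated for some }\Delta\in\cS\}.
\]

\begin{theorem}\label{th:lim}
The limit $\gamma=\lim_{n\to\infty}\gamma_n$ exists, and
\[
\gamma=\max_{\lambda\in\Sigma}|\lambda|
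=\sup_{\Delta\in\cP_3}\ \liminf_{n\to\infty}\rho\big(\T_n(F_\Delta)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lim}. If $\gamma<1$, there is one $n_0$ such that learning converges for all plants and all $n\ge n_0$. If $\gamma>1$, one fixed $\Delta\in\cP_3$ makes it unstable for all large $n$. The theorem gives no estimate of $n_0$ and does not decide the borderline case $\gamma=1$.

\subsection{A Necessary and Sufficient Condition}
\noindent
We now eliminate $\Delta$. Given $x,y\in\D$, form the vectors
\begin{align*}
(x_i)&=(x,\ y,\ \bar x,\ \bar y),\\
(u_i)&=\big(U(x),\ U(y),\ \overline{U(x)},\ \overline{U(y)}\big),\\
(v_i)&=\big(V(x),\ V(y),\ \overline{V(x)},\ \overline{V(y)}\big),
\end{align*}
and the Hermitian matrix
\[
\mathbf\Pi_\lambda(x,y)=\left[\frac{v_i\bar v_l-u_i\bar u_l}{1-x_i\bar x_l}\right]_{i,l=1}^4 .
\]
Let $\Omega_\lambda=\{x\in\D:\mathbf\Pi_\lambda(x,x)\succeq0\}$. When $|\lambda|>\|A\|_\infty$, Rouch\'e's theorem shows that $U$ has exactly $p$ zeros in $\D$. Let $I_\lambda$ be the union of the connected components of $\Omega_\lambda$ that contain one of them.

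\begin{theorem}\label{th:test}
Let $\eta>0$. Then $\gamma<\eta$ if and only if $\|A\|_\infty<\eta$ and the following hold for every $\lambda$ with $|\lambda|=\eta$:
\begin{enumerate}
\item[(i)] $I_\lambda$ is a compact subset of $\D$;
\item[(ii)] $\mathbf\Pi_\lambda(x,y)$ has a negative eigenvalue whenever $x\in I_\lambda$, $y\in\Omega_\lambda\setminus I_\lambda$ and $|x|=|y|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. The choice $\eta=1$ gives the robust convergence test. Its first requirement, $\|A\|_\infty<1$, is the condition of \cite{KT}. Requirements (i) and (ii) are exactly what the uncertainty adds.

\subsection{Connections to the $H_\infty$ Condition}
\noindent
Call $w$ a \emph{peak} if $|w|=1$ and $|A(w)|+|B(w)|=\mu(1)$. Let $\tau(w)=\re\,[wW'(w)/W(w)]$ be the group delay of the weight. At a peak we set $\delta(w)=0$ if $B(w)=0$, and otherwise
\[
\delta(w)=\begin{cases}
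\tau(w), & w=\pm1\text{ or }A(w)=0,\\[2pt]
\tau(w)+\dfrac{|\im W(w)|}{|W(w)|\,|\im w|}, & \text{in all other cases.}
\end{cases}
\]

\begin{theorem}\label{th:delay}
We have $\gamma=\mu(1)$ if and only if $\delta\le0$ at some peak. If $\delta>0$ at every peak, then $\sup_n\gamma_n<\mu(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:delay}. The fraction in $\delta$ is the least group delay with which a real all-pass error can align $B\Delta$ with $A$. That extremal problem and its first-order all-pass solution are known from the study of instability radii \cite{Kao}. Theorem~\ref{th:delay} says that the $H_\infty$ bound is conservative precisely when the worst phase cannot be reached without a positive net delay.

For a first-order weight the fraction equals $|W'/W|$. If the gain of such a weight is not constant, it has nonzero slope between zero and the Nyquist frequency, so $wW'/W$ is not real there. Thus the $H_\infty$ bound is strictly conservative for these weights whenever every peak has $w\ne\pm1$ and $AB\neq0$.

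\subsection{Finite Trial Length with a Perfect Model}
\noindent
Estimates of order $n^{-2}$ for the convergence of Toeplitz norms are known \cite{BG,Tu}. The following one has an explicit constant that cannot be improved when $p$ divides $n$.

\begin{theorem}\label{th:fin}
For $n\ge p$ and $m=\lfloor n/p\rfloor$,
\[
\cos\Big(\frac{\pi}{m+1}\Big)\|A\|_\infty\le\rho\big(\T_n(A)\big)\le\|A\|_\infty .
\]
The lower bound is attained when $n=mp$ and $A$ is a multiple of $w^p+w^{-p}$.
\end{theorem}

The proof is in Appendix~\ref{app:fin}. Letting $n\to\infty$ recovers the convergence theorem of \cite{KT} and shows that $\gamma\ge\|A\|_\infty$.

\section{Monotonic Convergence}
\label{sec:mon}
\noindent
The number $\gamma$ is an asymptotic rate and does not control transients. For continuous $F$ and fixed $k$, it is known that $\|\T_n(F)^k\|_2\to\|F\|_\infty^k$ \cite{BS}. The aligned error in Appendix~\ref{app:delay} has $\|F_\Delta\|_\infty=\mu(1)$, so
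\[
\lim_{n\to\infty}\max_{\Delta\in\cS}\|\T_n(F_\Delta)^k\|_2=\mu(1)^k .
\]
If $\mu(1)<1$, the input converges monotonically in the $2$-norm for every $n$. If $\gamma<1<\mu(1)$, it converges for all long trials, but the worst transient is unbounded as $n$ grows. This intermediate regime cannot occur with a perfect model.

\section{Numerical Examples}
\label{sec:ex}
\noindent
In each example $G^-=1$ and $Q_u=Q_e=(w^{-1}+2+w)/4$, so $p=1$.

\subsection{A Larger Uncertainty Margin}
\noindent
Take $\alpha=1$ and the high-pass weight $W=b(1-w)^2/4$ with $b>0$. Then $A=0$ and
\[
B=-\frac{b(1-w^2)^2}{16w},\qquad \mu(r)=\frac{b(1+r^2)^2}{16r}.
\]
Hence $\gamma_n\le\mu(1/\sqrt3)=b/(3\sqrt3)$. For $\Delta=1$ and $\lambda=jb/(3\sqrt3)$, the zeros of $H_{\Delta,\lambda}$ are $w=js$, where
\[
(s-1/\sqrt3)^2(s^2+2s/\sqrt3+3)=0 .
\]
The smallest zero is double, so $\lambda\in\Sigma$ and $\gamma=b/(3\sqrt3)$. The $H_\infty$ condition requires $b<4$, whereas the true threshold is $3\sqrt3\approx5.196$.

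\subsection{Exponential Weighting Is Not Exact}
\noindent
Take $\alpha=1/2$ and $W=2(1-w)^2$. On $|w|=r$,
\begin{equation}
|A|+|B|=\big(|1+w|^2+2|1-w^2|^2\big)/(8r).
\label{eq:ex}
\end{equation}
At the peaks $B\neq0$ and $\tau=1$, so $\gamma<\mu(1)=81/64$ by Theorem~\ref{th:delay}. For $r\le1/4$, the point $w=r$ gives $\mu(r)\ge3/2$.

For $1/4<r<1$, (\ref{eq:ex}) is larger at $jr$ than at $\pm r$, so its maximizers are not real. Suppose $\gamma=\mu(r)$, and take a pair $(\Delta,\lambda)$ with $|\lambda|=\gamma$ that is not separated. Then $F_\Delta(w)=\lambda$ at some point with $|w|=r$. Otherwise $1-F_\Delta/\lambda$ would have positive real part on this circle, and the circle would separate. That point maximizes (\ref{eq:ex}) and has $|\Delta(w)|=1$, so $\Delta\equiv\pm1$. Equality in the triangle inequality makes $(1-w)^2$ real, which is impossible for nonreal $w\in\D$. Therefore
\[
\gamma<\min_{0<r\le1}\mu(r).
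\]
Scaling $Q_u$ and $\alpha$ by a suitable common factor gives a design that passes Theorem~\ref{th:test} with $\eta=1$, although $\mu(r)>1$ for all $r\le1$.

\subsection{Constant Errors Do Not Suffice}
\noindent
Take $\alpha=1$ and $W=1-w/4$. Then $A=0$ and $|B(e^{j\theta})|^2=t^2(25/16-t)$ with $t=\cos^2(\theta/2)$. The only peak is $w=1$, where $\tau=-1/3$. Hence $\gamma=\mu(1)=3/4$. Since $\tau<0$, we also have $\mu(r)<3/4$ for $r$ slightly greater than one. For constant $\Delta$ the similarity behind (\ref{eq:mu}) is valid at such $r$. The spectral radii for constant errors therefore stay a fixed distance below $\gamma$.

\section{Conclusions}
\noindent
The convergence theorem for zero-phase ILC has been extended from a perfect model to a weighted ball of scalar causal time-invariant plants. The long-trial worst-case rate is determined by scaled all-pass errors of order at most three and is characterized by a Pick matrix test. A group delay inequality tells when ordinary loop shaping already gives this rate. We do not know whether order three can be lowered. Multivariable plants and filters with infinite preview are not covered.

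\appendices

\section{Preliminary Lemmas}
\noindent
By Rouch\'e's theorem, a circle that separates $(\Delta,\lambda)$ also separates all nearby pairs. Since $\cS$ is compact, $\Sigma$ is closed. The circle $|w|=r<1$ separates whenever $|\lambda|>\mu(r)$, so $\Sigma$ is bounded.

Let $\sigma_i(\Delta,\lambda)$ be the $i$th smallest modulus of a zero of $H_{\Delta,\lambda}$ in $\D$, or $1$ if there are fewer than $i$ zeros. At any pair with $H_{\Delta,\lambda}\not\equiv0$, each $\sigma_i$ is continuous by Hurwitz's theorem, and separation means $\sigma_p<\sigma_{p+1}$.

\begin{lemma}\label{lem:up}
Let $K\subset\mathbb C$ be compact and disjoint from $\Sigma$. For all large $n$, no matrix $\T_n(F_\Delta)$ with $\Delta\in\cS$ has an eigenvalue in $K$. In particular, $\Sigma$ is not empty.
\end{lemma}
\begin{IEEEproof}
We use the Gohberg--Feldman theorem \cite[Ch.~2]{BS}. If $g$ is continuous and nonzero on the unit circle and has winding number zero, then there is an $M$ with $\|\T_n(g)^{-1}\|_2\le M$ for all large $n$.

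Given $(\Delta,\lambda)\in\cS\times K$ with separating radius $r$, apply this to $g(w)=\lambda-F_\Delta(rw)$. On a neighborhood of the pair, the symbol differs from $g$ by less than $1/M$. Its Toeplitz matrices are thus invertible for the same $n$. Finitely many such neighborhoods cover $\cS\times K$, and diagonal similarity gives the first claim. If $\Sigma$ were empty, $K=\{|\lambda|\le\mu(1)\}$ would contradict (\ref{eq:mu}).
\end{IEEEproof}

Let $F$ be rational with $w^pF$ analytic at $0$. Order the zeros $w_1,w_2,\ldots$ of $w^p(\lambda-F)$ in $\mathbb C$ by modulus. Call $\lambda$ a \emph{tie} of $F$ if $F\equiv\lambda$, or if there are more than $p$ zeros and $|w_p|=|w_{p+1}|$. The next lemma is essentially due to Schmidt and Spitzer \cite{SS} and Day \cite{Day}. We prove the form needed here, using the determinant identity of \cite{Bax} and a harmonic function argument of the kind found in \cite{Sok}.

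\begin{lemma}\label{lem:tie}
If $\lambda_0$ is a tie of $F$, its distance from the spectrum of $\T_n(F)$ tends to zero.
\end{lemma}
\begin{IEEEproof}
If $F$ is analytic at $0$, then $\lambda_0=F(0)$, which is the diagonal entry of the triangular matrix $\T_n(F)$. Otherwise, discarding zeros at the origin lets us assume that the pole of $F$ at $0$ has order exactly $p$.

If $F(w)=\tilde F(w^s)$, then $\T_n(F)$ is permutation similar to a direct sum of Toeplitz matrices of $\tilde F$, of sizes $\lfloor n/s\rfloor$ or $\lceil n/s\rceil$. Also $\lambda_0$ is a tie of $\tilde F$, with $p/s$ in place of $p$. So we may assume that the exponents occurring in $F$ have greatest common divisor one.

Outside a finite set of $\lambda$, the zeros of $H=w^p(\lambda-F)$ are simple and locally analytic in $\lambda$. If two had equal modulus on an open set, their ratio would be a constant $\omega\neq1$. This would give $F(\omega w)\equiv F(w)$, which has been excluded. Hence the zeros have distinct moduli for a dense set of $\lambda$.

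Fix such a $\lambda$ and write $1/H=\sum c_kw^k$. For large $k$ we have $c_k=\sum_i\beta_iw_i^{-k}$ with all $\beta_i\ne0$. Deleting the first $p$ rows and last $p$ columns of $\T_{n+p}(H)$ leaves $\T_n(\lambda-F)$. Jacobi's complementary minor identity gives
\[
|\det\T_n(\lambda-F)|=|H(0)|^{n+p}\,\big|\det[c_{n+i-l}]_{i,l=1}^p\big| .
\]
By the Cauchy--Binet formula, the last determinant is a linear combination of the products $\prod_{i\in J}w_i^{-n}$ with $|J|=p$. Each coefficient is a product of $\beta_i$'s and two Vandermonde-type determinants, and is nonzero. Thus $h_n(\lambda)=n^{-1}\log|\det\T_n(\lambda-F)|$ tends to
\[
\phi(\lambda)=\log|f_{-p}|-\sum_{i\le p}\log|w_i(\lambda)| .
\]

Suppose that a disc about $\lambda_0$ contains no eigenvalue along a subsequence. All eigenvalues lie in a fixed bounded set, so these $h_n$ are harmonic and locally uniformly bounded in the disc. A further subsequence has a harmonic limit. It agrees with $\phi$ on a dense set, and $\phi$ is continuous near $\lambda_0$. Hence $\phi$ is harmonic near $\lambda_0$.

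Let $w_{l+1},\ldots,w_m$ be all the zeros of modulus $|w_p|$ at $\lambda_0$, so that $l<p<m$. Near $\lambda_0$ the products $w_1\cdots w_l$ and $w_{l+1}\cdots w_m$ are analytic and nonzero. Therefore
\[
\frac1{m-l}\sum_{l<i\le m}\log|w_i|-\frac1{p-l}\sum_{l<i\le p}\log|w_i|
\]
is harmonic. It is nonnegative and vanishes at $\lambda_0$, so it vanishes identically. Then every nearby $\lambda$ is a tie, contrary to the density shown above.
\end{IEEEproof}

\begin{lemma}\label{lem:pick}
Let $x,y\in\D$.

(a) $\mathbf\Pi_\lambda(x,y)\succeq0$ if and only if $H_{\Delta,\lambda}(x)=H_{\Delta,\lambda}(y)=0$ for some $\Delta\in\cS$.

(b) Each $\Delta\in\cS$ agrees at $x$ and $y$ with a member of $\cP_3$, and at $x$ with a member of $\cP_1$. Each $\cP_k$ is compact.
\end{lemma}
\begin{IEEEproof}
We use Pick's theorem \cite[Ch.~I]{Gar}. Values $d_i$ at $k$ distinct points $x_i\in\D$ are taken by an analytic function of modulus at most one if and only if $[(1-d_i\bar d_l)/(1-x_i\bar x_l)]\succeq0$. The interpolant of least norm is unique, and is a constant multiple of a Blaschke product of order less than $k$.

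(a) For real $\Delta$ the conditions read $v_i\Delta(x_i)=u_i$ for $i=1,\ldots,4$, so necessity follows. Conversely, let $\mathbf\Pi_\lambda\succeq0$. If $v_i=0$, the diagonal entry forces $u_i=0$ and the condition is void. For the other indices put $d_i=u_i/v_i$. If $x_i=x_l$, the corresponding $2\times2$ minor is a positive multiple of $-|d_i-d_l|^2$, so $d_i=d_l$. Pick's theorem now gives an interpolant $\Delta$, and $\frac12[\Delta(w)+\overline{\Delta(\bar w)}]$ is an interpolant in $\cS$.

(b) Take the least-norm interpolant on $\{x,y,\bar x,\bar y\}$ or on $\{x,\bar x\}$. It is real by uniqueness. Compactness holds because a Blaschke factor whose zero tends to the unit circle has only unimodular constants as limit points.
\end{IEEEproof}

\begin{lemma}\label{lem:label}
Fix $\lambda$. Along a continuous path of errors with $(\Delta,\lambda)$ separated, a continuously moving zero in $\D$ stays inner or stays outer. In particular, if $\lambda\notin\Sigma$, a common zero of $H_{\Delta,\lambda}$ and $H_{\tilde\Delta,\lambda}$ in $\D$ is inner for both or outer for both.
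\end{lemma}
\begin{IEEEproof}
A separating circle persists locally and carries no zero, so the type of the zero is locally constant. For the second claim use the path $(1-t)\Delta+t\tilde\Delta$. The common zero remains a zero along it.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:lim}}
\label{app:lim}
\noindent
Let $\lambda_0\in\Sigma$ have the largest modulus. Lemma~\ref{lem:up} and (\ref{eq:mu}) give $\limsup\gamma_n\le|\lambda_0|$. We shall show that $\lambda_0$ lies in the closure of the set of ties of the symbols $F_\Delta$, $\Delta\in\cP_3$. Lemma~\ref{lem:tie} then gives
\[
|\lambda_0|\le\sup_{\Delta\in\cP_3}\liminf_n\rho\big(\T_n(F_\Delta)\big)\le\liminf_n\gamma_n,
\]
which proves the theorem. Choose $\Delta_0\in\cS$ with $(\Delta_0,\lambda_0)$ not separated, and choose $\lambda_k\to\lambda_0$ with $|\lambda_k|>|\lambda_0|$.

\emph{Step 1: A degenerate case.}
Suppose $H_{\Delta_0,\lambda_0}\equiv0$. We claim that some constant in $[-1,1]$ is not separated at $\lambda_0$. Otherwise, by compactness, the inner zeros for all these constants lie in one disc $|w|\le r<1$. Each $x\in[0,1)$ is a zero for the constant $\Delta_0(x)$. It is inner when $x=0$, and hence for all $x$ by Lemma~\ref{lem:label}. This is a contradiction.

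Replace $\Delta_0$ by such a constant. If its characteristic function also vanishes identically, then $\lambda_0$ is a tie and we are done. We may therefore assume $H_{\Delta_0,\lambda_0}\not\equiv0$. Write $\sigma=\sigma_p=\sigma_{p+1}$ at this pair. Let $x_k$ be an inner zero of largest modulus for $(\Delta_0,\lambda_k)$. Then $|x_k|\to\sigma$.

\emph{Step 2: The case $\sigma<1$.}
For large $k$ the pair $(\Delta_0,\lambda_k)$ has an outer zero $y_k$ with $|y_k|\to\sigma$. Choose $\Delta_k\in\cP_3$ agreeing with $\Delta_0$ at $x_k$ and $y_k$. Since $\lambda_k\notin\Sigma$, Lemma~\ref{lem:label} gives
\[
|x_k|\le\sigma_p(\Delta_k,\lambda_k)<\sigma_{p+1}(\Delta_k,\lambda_k)\le|y_k| .
\]
Let $\Delta_*\in\cP_3$ be a limit point of $\Delta_k$. Either $H_{\Delta_*,\lambda_0}\equiv0$, or $\sigma_p=\sigma_{p+1}=\sigma<1$ at $(\Delta_*,\lambda_0)$. In both cases $\lambda_0$ is a tie of $F_{\Delta_*}$.

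\emph{Step 3: The case $\sigma=1$.}
Choose $\Delta_k\in\cP_1$ agreeing with $\Delta_0$ at $x_k$. By Lemma~\ref{lem:label}, $\sigma_p(\Delta_k,\lambda_k)\ge|x_k|\to1$. Let $\Delta_*=\kappa\Theta\in\cP_1$ be a limit point, and assume that $\lambda_0$ is not a tie of $F_{\Delta_*}$.

By continuity of $\sigma_p$, the rational function $H_{\Delta_*,\lambda_0}$ has fewer than $p$ zeros in $\D$. Each $H_{\Delta_*,\lambda_k}$ has at least $p$ zeros there. Hence $|w_p|=1$ at $\lambda_0$. Since there is no tie, the closed unit disc contains exactly $p$ zeros. Choose $R>1$ so that $V$ and $\Theta$ are analytic on $|w|\le R$ and this larger disc contains no further zero.

For $\lambda$ in any sufficiently small disc $Z$ about $\lambda_0$, the function $H_{\Delta_*,\lambda}$ has $p$ zeros in $|w|<R$ and none on $|w|=R$. Their largest modulus $m(\lambda)$ is continuous, and $m(\lambda_k)<1$. Also $m(F_{\Delta_*}(w))>1$ when $w$ is close to $w_p$ and $|w|>1$. Both inequalities hold on open sets. We can thus choose a closed segment $L\subset Z$ that avoids $F_{\Delta_*}(1)$, with $m<1$ at one end and $m>1$ at the other.

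For $0<a<1$ define
\[
\Delta^a(w)=\big(1-a(1-\kappa)\big)\,\Theta(w)\,\frac{a-w}{1-aw}\ \in\cP_2 .
\]
As $a\to1$, the analytic functions $(1-aw)H_{\Delta^a,\lambda}$ tend to $(1-w)H_{\Delta_*,\lambda}$, uniformly for $|w|\le R$ and $\lambda\in L$. The limit has a simple zero at $1$. So for $a$ near $1$ they have exactly $p+1$ zeros in $|w|\le R$. One of these, $y(\lambda)$, is close to $1$, and the other $p$ are close to the zeros of $H_{\Delta_*,\lambda}$. None equals $1/a$, because $V(1/a)\Theta(1/a)\neq0$ for $a$ near $1$. They are therefore the $p+1$ smallest zeros of $H_{\Delta^a,\lambda}$.

The difference between $|y(\lambda)|$ and the largest modulus of the other $p$ zeros is continuous on $L$. It has opposite signs at the two ends, so it vanishes somewhere. That point is a tie of $F_{\Delta^a}$ in $Z$. Since $Z$ is arbitrarily small, the proof is complete. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:test}}
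\label{app:test}
\noindent
Since $\gamma\ge\|A\|_\infty$, we may assume $\eta>\|A\|_\infty$. We first show that $\gamma<\eta$ if and only if $\Sigma$ misses the circle $|\lambda|=\eta$. One direction is immediate from Theorem~\ref{th:lim}. Suppose that $\Sigma$ misses the circle. By Lemma~\ref{lem:up}, for large $n$ no $\T_n(F_\Delta)$ has an eigenvalue on it. All eigenvalues are inside it for $\Delta=0$, and the path $t\Delta$, $0\le t\le1$, shows the same for every $\Delta$. Thus $\gamma\le\eta$. Equality is excluded because $\gamma$ is attained on $\Sigma$.

It remains to show, for $|\lambda|=\eta$, that $\lambda\notin\Sigma$ is equivalent to (i) and (ii). By Lemma~\ref{lem:pick}(a), $\Omega_\lambda$ is the set of all zeros in $\D$ of the functions $H_{\Delta,\lambda}$, $\Delta\in\cS$.

Let $\lambda\notin\Sigma$. By Lemma~\ref{lem:label}, $\Omega_\lambda$ is the disjoint union of the set $I$ of inner zeros and the set $O$ of outer zeros. Since $\cS$ is compact and separating circles persist locally, $I$ is compact and $O$ is closed in $\D$. Hence $I$ is a union of components of $\Omega_\lambda$. It contains the $p$ zeros of $U=H_{0,\lambda}$. The $p$ inner zeros for $t\Delta$ can be parametrized continuously in $t$, so each point of $I$ is joined within $I$ to a zero of $U$. Therefore $I=I_\lambda$, which gives (i). If $x\in I$ and $y\in O$ are zeros for the same $\Delta$, then $|x|<|y|$. With Lemma~\ref{lem:pick}(a), this gives (ii).

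Conversely, assume (i) and (ii). No $H_{\Delta,\lambda}$ vanishes identically, since that would give $I_\lambda=\D$. The set $\Omega_\lambda$ is closed in $\D$ and semialgebraic, and a semialgebraic set has finitely many components \cite{BCR}. So $\Omega_\lambda\setminus I_\lambda$ is closed in $\D$ and at positive distance from $I_\lambda$.

Fix $\Delta\in\cS$. By Hurwitz's theorem, the number of zeros of $H_{t\Delta,\lambda}$ in $I_\lambda$ is independent of $t\in[0,1]$, and so equals $p$. Let $m_1(t)<1$ be their largest modulus. Let $m_2(t)$ be the smallest modulus of the remaining zeros in $\D$, or $1$ if there are none. Both functions are continuous, and $m_1(0)<m_2(0)=1$. Equality at any $t$ would contradict (ii). Hence $m_1(1)<m_2(1)$, and $(\Delta,\lambda)$ is separated. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:delay}}
\label{app:delay}
\noindent
Write $\mu=\mu(1)$. Since $A$ and $C$ are real on the unit circle, $wA'$ and $wC'$ are purely imaginary there. In particular, $\re(wB'/B)=\tau$ wherever $B\ne0$ on the circle. If $A=0$ at a peak, then $B\neq0$ and $A'=0$ there. Otherwise $|A|+|B|$ would have a convex corner at its maximum.

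\emph{Sufficiency.}
Let $w_0$ be a peak with $\delta\le0$. If $B(w_0)=0$, then $\mu=\|A\|_\infty\le\gamma$ and we are done. Assume $B(w_0)\ne0$. If $A(w_0)=0$, take $\Delta=1$. Otherwise choose an all-pass $\Delta$ that makes $B\Delta/A$ positive at $w_0$. When $W(w_0)$ is real, $\Delta=\pm1$ does this. In the remaining case $w_0$ is not real, and we use
\[
\Delta(w)=\pm\frac{w-a}{1-aw},\qquad -1<a<1 .
\]
These functions take every nonreal unimodular value at $w_0$, and their group delay there is
\[
\frac{1-a^2}{|1-aw_0|^2}=\frac{|\im\Delta(w_0)|}{|\im w_0|}=\frac{|\im W(w_0)|}{|W(w_0)|\,|\im w_0|}.
\]

In every case $\lambda_0=F_\Delta(w_0)$ has modulus $\mu=\|F_\Delta\|_\infty$. Since $|F_\Delta|$ is maximal at $w_0$, the number $w_0F_\Delta'(w_0)/\lambda_0$ is real. Taking its real part term by term gives
\[
w_0F_\Delta'(w_0)/\lambda_0=|B(w_0)|\,\delta(w_0)/\mu\le0 .
\]
If $F_\Delta$ is constant, then $\lambda_0\in\Sigma$. Otherwise write
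\[
F_\Delta(w_0e^s)=\lambda_0\big(1+cs^k+O(s^{k+1})\big),\qquad c\ne0 .
\]
If $k=1$, then $c<0$. If $k=2$, then $\re c\ge0$, because $|F_\Delta|\le\mu$ for imaginary $s$. In these cases, and for every $k\ge3$, some $k$th root of $1/c$ has negative real part.

Hence for $\lambda=(1+\epsilon)\lambda_0$ a zero of $H_{\Delta,\lambda}$ in $\D$ tends to $w_0$ as $\epsilon\downarrow0$. By Rouch\'e's theorem there are exactly $p$ zeros in $\D$ for these $\lambda$. It follows that $\sigma_p(\Delta,\lambda_0)=1$, so again $\lambda_0\in\Sigma$. Theorem~\ref{th:lim} and (\ref{eq:mu}) give $\gamma=\mu$.

\emph{Necessity.}
Let $\delta>0$ at every peak, and suppose $\sup_n\gamma_n=\mu$. By (\ref{eq:mu}) and compactness there are $\Delta_k\in\cS$ and $\xi_k=(1-\epsilon_k)\zeta_k$, with $|\zeta_k|=1$ and $\epsilon_k\downarrow0$, such that $|F_{\Delta_k}(\xi_k)|\ge\mu$. Put $d_k=\Delta_k(\xi_k)$. Passing to a subsequence, let $\zeta_k\to w_0$ and $d_k\to d_*$. Then $w_0$ is a peak, and $B(w_0)\ne0$ because $\delta(w_0)>0$. The opening remarks give
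\begin{align*}
|A(\xi_k)|&=|A(\zeta_k)|+o(\epsilon_k),\\
|B(\xi_k)|&=|B(\zeta_k)|-\epsilon_k|B(w_0)|\tau(w_0)+o(\epsilon_k).
\end{align*}
Substituting into $\mu\le|A(\xi_k)|+|B(\xi_k)|\,|d_k|$ yields
\begin{equation}
0\le(1-|d_k|)/\epsilon_k\le-\tau(w_0)+o(1).
\label{eq:jul}
\end{equation}
This contradicts $\delta(w_0)>0$ if $w_0=\pm1$ or $A(w_0)=0$.

Otherwise $|A+Bd_*|=|A|+|B|$ at $w_0$, so $|d_*|=1$ and $W(w_0)d_*$ is real. The Schwarz--Pick inequality for $\Delta_k$ at $\xi_k$ and $\bar\xi_k$ reads
\[
\frac{|\im d_k|}{|\im\xi_k|}\le\frac{1-|d_k|^2}{1-|\xi_k|^2}.
\]
Letting $k\to\infty$ and using (\ref{eq:jul}) gives $\delta(w_0)\le0$, again a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:fin}}
\label{app:fin}
\noindent
The upper bound is standard. Since $\T_n(A)$ is symmetric, passing to a principal submatrix reduces the lower bound to $n=mp$. Put $c=\cos\frac{\pi}{m+1}$, and take the classical sine window
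\[
s_l=\sqrt{\tfrac2{m+1}}\,\sin\tfrac{l\pi}{m+1},\qquad l=1,\ldots,m .
\]
It satisfies $\sum s_l^2=1$ and $\sum s_ls_{l+1}=c$. Repeat each entry $p$ times and divide by $\sqrt p$. The result is a unit vector whose autocorrelation at lag $k$, $|k|\le p$, is $1-(1-c)|k|/p$.

Choose $|\zeta|=1$ with $|A(\zeta)|=\|A\|_\infty$. Multiply the $i$th entry of this vector by $\zeta^{-i}$ to obtain $\mathbf x$. With $A=\sum a_kw^k$, we get
\[
\mathbf x^*\T_n(A)\mathbf x=A(\zeta)-\frac{1-c}{p}\sum_{|k|\le p}|k|\,a_k\zeta^k .
\]
Szeg\H{o}'s inequality for the conjugate derivative of a trigonometric polynomial \cite[Ch.~X]{Zyg} bounds the modulus of the last sum by $p\|A\|_\infty$. Hence $\rho(\T_n(A))\ge c\|A\|_\infty$.

For $A=w^p+w^{-p}$, the matrix splits into $p$ tridiagonal matrices of size $m$. Each has spectral radius $2c=c\|A\|_\infty$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Ari} S.~Arimoto, S.~Kawamura, and F.~Miyazaki, ``Bettering operation of robots by learning,'' \emph{J. Robotic Systems}, vol.~1, pp.~123--140, 1984.
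\bibitem{Long} R.~W. Longman, ``Iterative learning control and repetitive control for engineering practice,'' \emph{Int. J. Control}, vol.~73, pp.~930--954, 2000.
\bibitem{Nor} M.~Norrl\"of and S.~Gunnarsson, ``Time and frequency domain convergence properties in iterative learning control,'' \emph{Int. J. Control}, vol.~75, pp.~1114--1126, 2002.
\bibitem{KT} K.~Krishnamoorthy and T.-C. Tsao, ``Design and implementation of repetitive control based noncausal zero-phase iterative learning control,'' arXiv:1408.2490, 2014.
\bibitem{Owens} D.~H. Owens, J.~H\"at\"onen, and S.~Daley, ``Robust gradient-based discrete-time iterative learning control algorithms,'' ACSE Research Report 916, University of Sheffield, 2006.
\bibitem{Wij} J.~J.~M. van de Wijdeven, M.~C.~F. Donkers, and O.~H. Bosgra, ``Iterative learning control for uncertain systems: Robust monotonic convergence analysis,'' \emph{Automatica}, vol.~45, pp.~2383--2391, 2009.
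\bibitem{Su} L.~Su, ``Robust monotonic convergent iterative learning control design: An LMI-based method,'' arXiv:2009.13574, 2020.
\bibitem{SS} P.~Schmidt and F.~Spitzer, ``The Toeplitz matrices of an arbitrary Laurent polynomial,'' \emph{Math. Scand.}, vol.~8, pp.~15--38, 1960.
\bibitem{Day} K.~M. Day, ``Toeplitz matrices generated by the Laurent series expansion of an arbitrary rational function,'' \emph{Trans. Amer. Math. Soc.}, vol.~206, pp.~224--245, 1975.
\bibitem{BG} A.~B\"ottcher and S.~M. Grudsky, \emph{Spectral Properties of Banded Toeplitz Matrices}. SIAM, 2005.
\bibitem{Kao} C.-Y. Kao \emph{et al.}, ``Exact instability radius of discrete-time LTI systems,'' arXiv:2407.02802, 2024.
\bibitem{Tu} S.~Tu, R.~Boczar, and B.~Recht, ``On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation,'' arXiv:1709.10203, 2017.
\bibitem{BS} A.~B\"ottcher and B.~Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}. Springer, 1999.
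\bibitem{Bax} G.~Baxter and P.~Schmidt, ``Determinants of a certain class of non-Hermitian Toeplitz matrices,'' \emph{Math. Scand.}, vol.~9, pp.~122--128, 1961.
\bibitem{Sok} A.~D. Sokal, ``Chromatic roots are dense in the whole complex plane,'' \emph{Combin. Probab. Comput.}, vol.~13, pp.~221--261, 2004.
\bibitem{Gar} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Zyg} A.~Zygmund, \emph{Trigonometric Series}, 2nd~ed., vol.~II. Cambridge University Press, 1959.
\end{thebibliography}

\end{document}
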